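# The Coherency of Greedily Sampled Sketches in Low Rank plus Sparse Matrix Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahmani and Atia decompose a large low rank plus sparse matrix from a sketch whose columns are chosen by repeated greedy pivoting. Their guarantee replaces this sampler by an imaginary one, which knows the clusters of the data and samples each at random. We analyze the actual sampler. In the worst case it can turn an incoherent matrix into an almost maximally coherent sketch. For Gaussian clusters with arbitrary covariances, we prove an exact comparison: the Gram matrix chosen by any adaptive greedy rule dominates that of a random sample in the Laplace transform order. If the cluster sizes are subexponential in their dimensions, two passes already give coherency $1+o(1)$, the best possible value. The smallest singular value also has the same limit as for a random sample. A small change in the sampler gives a coherency bound free of the cluster sizes. These results remove the imaginary sampler from the decomposition guarantee and allow a constant fraction of corrupted entries.

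## I. Introduction

Consider a data matrix
$$\mathbf D=\mathbf L+\mathbf S\in\mathbb R^{N_1\times N_2},$$
where $\mathbf L$ is a low rank (LR) matrix of rank $r$ and $\mathbf S$ is sparse. Rahmani and Atia [1] learn the column space (CS) of $\mathbf L$ by decomposing a few columns of $\mathbf D$. They then learn the coefficients of every column from a few rows. The first step requires the row space (RS) of the sampled part of $\mathbf L$ to be incoherent. Uniform sampling does not provide this when the columns form clusters of very different sizes.

Their remedy is to select a basis by greedy pivoting, remove it, and repeat $C$ times. Each choice depends on all the data and on all earlier choices, and [1] leaves the coherency of the resulting sketch unanalyzed. Its guarantee [1, Theorem 12] concerns an *imaginary sampler*, which is told the clusters and draws uniformly from each.

We ask whether the actual sampler is as good as the imaginary one. Taking the right number of columns from each cluster is not enough, because a large cluster contains subsets of almost maximal coherency.

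**Contributions:** We show that greedy selection from Gaussian data is never more concentrated near a hyperplane than random selection, in the sense of Laplace transforms (Lemma 3). The inequality loses no constant and holds for any number of columns.

For a cluster of dimension $d$ with $e^{o(d)}$ columns, we deduce that the sketch has coherency $1+o(1)$ for every $C\ge2$ (Theorem 5). Its smallest singular value converges to the Marchenko–Pastur edge (Theorem 6). Neither result depends on the covariances of the clusters or on the angles between them.

For extremely large clusters, the random column that opens each pass in [1] can make the sketch coherent. Opening with the longest column gives a bound independent of the cluster sizes (Theorem 7). Finally, we treat pivoting on a random orthonormal basis and prove a decomposition guarantee with the actual sampler in both sampling steps (Theorem 10).

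### A. Notation and definitions

The Euclidean and spectral norms are written $\|\cdot\|$, and $\gamma$ is the standard Gaussian measure. The letter $c$ denotes a sufficiently large absolute constant, which may change between occurrences. Throughout, $0<\delta\le1/2$.

The *leverage* of a column $\mathbf x$ of $\mathbf X$ is $\mathbf x^T(\mathbf X\mathbf X^T)^+\mathbf x$. If $\mathbf X$ has rank $r$ and $m$ columns, its *coherency* is $m/r$ times its largest leverage. It depends only on the RS and lies in $[1,m/r]$.

A matrix follows the *Bernoulli model* with parameter $\rho$ if it is obtained from a fixed matrix by keeping each entry independently with probability $\rho$ and setting the rest to zero.

## II. Background and Related Work

### A. Exact decomposition of a sketch

The following result explains the role of coherency.

**Lemma 1** (Adapted from [2]). *Let $\mathbf L_s\in\mathbb R^{N_1\times m_1}$, $m_1\le N_1$, have rank $r$ and compact SVD $\mathbf U_s\mathbf\Sigma_s\mathbf V_s^T$. Suppose $\mathbf L_s$ and $\mathbf L_s^T$ have coherency at most $\mu$, and the squared entries of $\mathbf U_s\mathbf V_s^T$ are at most $\mu r/(N_1m_1)$. Let $\mathbf S_s$ follow the Bernoulli model with $\rho\le\rho_s$, an absolute constant. If $m_1\ge c\mu r\log^2N_1$, then with probability at least $1-cN_1^{-10}$ the unique solution of*
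$$\min\ \|\dot{\mathbf L}\|_*+N_1^{-1/2}\|\dot{\mathbf S}\|_1\quad\text{subject to}\quad\dot{\mathbf L}+\dot{\mathbf S}=\mathbf L_s+\mathbf S_s\tag{1}$$
*is $(\mathbf L_s,\mathbf S_s)$.*

### B. Greedy column selection

Apart from its opening, one pass of the sampler is column-pivoted QR [3], whose worst case is exponentially bad [4]. Strong rank-revealing factorizations [5], [6] and oversampled interpolation [7] control how well the selected columns represent the others. Reweighting can lower coherency [8]. These results do not give a near-optimal bound on the coherency of an unweighted greedy sketch.

There are two earlier approaches for Gaussian data. The first controls all subsets of $m$ out of $N$ columns at once [9]. It cannot succeed for large $N/m$: the $m-1$ columns closest to a fixed hyperplane, together with one typical column, have a leverage near one when $N\gg m^{3/2}$.

The second approach follows the pivoting process. Sankar [10] and Huang and Tikhomirov [11] use the fact that, given the pivots, the remaining vectors are Gaussians restricted to a symmetric convex set. In [11] this leads to a polynomial bound on the growth factor of partial pivoting. We start from the same fact. To our knowledge, the comparison with random sampling and the sharp limits below are new.

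### C. Correlation inequalities

We use two published inequalities. Royen's theorem [12] states that $\mathbb P(\mathbf x\in K\cap K')\ge\mathbb P(\mathbf x\in K)\,\mathbb P(\mathbf x\in K')$ for a centered Gaussian vector $\mathbf x$ and origin-symmetric convex sets $K,K'$. Integrating over level sets gives
$$\mathbb E[f(\mathbf x)1_K(\mathbf x)]\ge\mathbb Ef(\mathbf x)\cdot\mathbb P(\mathbf x\in K)\tag{2}$$
for every bounded, even, log-concave $f$. Our applications need only the case where $K'$ is a slab, due to Khatri and Šidák [13].

Barthe, Cordero-Erausquin, Ledoux and Maurey [14] proved that the rows $\mathbf o_j$ of a Haar matrix in $SO(k)$ satisfy
$$\mathbb E\prod_{j=1}^kf_j(\mathbf o_j)\le\prod_{j=1}^k\big(\mathbb Ef_j(\mathbf o_j)^2\big)^{1/2}\tag{3}$$
for all nonnegative measurable $f_j$.

## III. Structure of the Analysis and Theoretical Results

This section develops the analysis step by step and ends with the two main theorems. All proofs are in the appendix. The sampler is given below, with ties broken by the smallest index.

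> **Algorithm 1: Pivoting sampler** (Algorithm 2 of [1], without noise)
>
> **Input:** A matrix $\mathbf X$ of rank $r$ and an integer $C\ge2$.
>
> **Repeat** the following pass $C$ times:
>
> **1.** Select an unselected column, either uniformly at random (*random opening*, as in [1]) or of largest norm (*greedy opening*).
>
> **2.** Repeat $r-1$ times: select the unselected column farthest from the span of the columns selected in this pass.
>
> **Output:** The sketch formed by the $Cr$ selected columns.

Incoherence of the input does not suffice, as a variant of Kahan's example [4] shows.

**Lemma 2.** *For all $r,C\ge2$ there is a matrix of rank $r$ and coherency at most $1+4/r$ for which Algorithm 1 with greedy opening returns a sketch with a leverage of at least $1-36C(4/9)^r$.*

The same failure occurs with random opening if a much larger orthogonal cluster of dimension one is added to absorb the openings. Some model of the data is therefore needed.

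**Assumption 1.** Up to a fixed permutation of its columns, $\mathbf X=[\mathbf A_1\mathbf G_1\ \dots\ \mathbf A_n\mathbf G_n]$. The matrices $\mathbf G_i\in\mathbb R^{d_i\times n_i}$ have independent $\mathcal N(0,1)$ entries, and $n_i\ge Cd_i$. The fixed matrix $[\mathbf A_1\ \dots\ \mathbf A_n]$ has full column rank $r=\sum_id_i$.

This is the Gaussian form of the cluster model of [1], with arbitrary dimensions and covariances.

Almost surely, every pass selects a basis of the CS, hence exactly $d_i$ columns of cluster $i$. Let $\mathbf g_j$ denote the columns of $\mathbf G_i$ and let $T_i$ index the selected ones. The coherency of the sketch is $\max_i\mu_i$, where
$$\mathbf W_i=\sum_{j\in T_i}\mathbf g_j\mathbf g_j^T,\qquad\mu_i=C\max_{j\in T_i}\mathbf g_j^T\mathbf W_i^{-1}\mathbf g_j .$$

The first step applies to a wider class of samplers. A *greedy rule* selects a fixed number of distinct indices, one at a time. At each step it uses only its random coins and the indices and vectors already selected to do one of two things:

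- name an unselected index (a *blind step*);
- name a seminorm and take the unselected vector that maximizes it (a *greedy step*).

Algorithm 1 is a greedy rule. So are partial pivoting and the greedy maximization of a regularized Gram determinant.

**Lemma 3.** *Let $\mathbf x_1,\dots,\mathbf x_N$ be independent, and let $T$ be the index set selected by a greedy rule. For $j$ in a fixed set $J$, suppose $\mathbf x_j$ is a centered Gaussian vector and $f_j$ is a positive, bounded, even, log-concave function. Then*
$$\mathbb E\prod_{j\in T\cap J}\frac{f_j(\mathbf x_j)}{\mathbb Ef_j(\mathbf x_j)}\le1 .$$

Take $J$ to be cluster $i$ and $f_j(\mathbf x)=\exp(-\langle\mathbf z,\mathbf A_i^+\mathbf x\rangle^2/2)$. For every $\mathbf z\in\mathbb R^{d_i}$ we obtain
$$\mathbb E\exp\big(-\tfrac12\mathbf z^T\mathbf W_i\mathbf z\big)\le(1+\|\mathbf z\|^2)^{-Cd_i/2}.\tag{4}$$
The imaginary sampler attains equality in (4).

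Inequality (4) concerns a fixed direction, whereas a leverage involves $\mathbf W_i^{-1}$. For $j\in T_i$ define
$$\zeta_j=\frac{\|\mathbf g_j\|^2}{\mathbf g_j^T(\mathbf W_i-\mathbf g_j\mathbf g_j^T)^{-1}\mathbf g_j},\qquad\text{so that}\qquad\mathbf g_j^T\mathbf W_i^{-1}\mathbf g_j=\frac{\|\mathbf g_j\|^2}{\|\mathbf g_j\|^2+\zeta_j}.\tag{5}$$
For the imaginary sampler, $\zeta_j$ is chi-squared with $(C-1)d_i$ degrees of freedom. Integrating a conditional version of (4) over an affine hyperplane isolates $\zeta_j$, up to a determinant. That determinant is concentrated enough to be bounded for all subsets at once.

**Lemma 4.** *Suppose Assumption 1 holds. Fix a cluster $i$ and $\theta>0$, and let $\ell=\log(n_i/\delta)$. With probability at least $1-2\delta$, every $j\in T_i$ satisfies*
$$\theta\zeta_j\ge(C-1)d_i\log(1+\theta)-4\sqrt{d_i\ell}-3\ell .$$

We can now state the main results. Both hold for either opening.

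**Theorem 5.** *Suppose Assumption 1 holds and $C\ge2$. For each cluster $i$, with probability at least $1-3\delta$,*
$$\mu_i\le1+4\sqrt\alpha+16\alpha,\qquad\text{where}\quad\alpha=2\sqrt{\frac{\log(n_i/\delta)}{d_i}}+\frac{2\log(n_i/\delta)}{d_i}.$$
*In particular, $\mu_i\le c\,(1+\log(n_i/\delta)/d_i)$ with this probability, and $\mu_i\to1$ in probability if $\log n_i=o(d_i)$.*

**Theorem 6.** *Suppose Assumption 1 holds, $C\ge2$ is fixed, $d_i\to\infty$ and $\log n_i=o(d_i)$. Then, in probability,*
$$\frac{\lambda_{\min}(\mathbf W_i)}{Cd_i}\longrightarrow\Big(1-\frac1{\sqrt C}\Big)^2 .$$

This is exactly the limit for independent columns [15]. For the worst subset of the same size, the limit is zero as soon as $n_i/d_i\to\infty$.

**Remark 1.** The proofs use only Lemma 3 and the number of selected columns. Both theorems therefore hold for every greedy rule that selects $Cd$ vectors from a single $d$-dimensional Gaussian cluster.

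## IV. Sampling from Very Large Clusters

Theorem 5 depends logarithmically on the cluster size. With random opening, some dependence is unavoidable.

To see this, take two clusters of dimension one and sizes $(C-1)N$ and $N$, and let $N\to\infty$. With probability tending to $(1-1/C)^{C-1}>1/e$, exactly one pass opens in the second cluster. The first cluster then contributes $C-1$ typical coefficients and one extreme coefficient of order $\sqrt{\log N}$. The leverage of the extreme one tends to one. Thus the sampler of [1] is not strictly invariant to the cluster sizes.

Greedy opening removes this effect. In a very large cluster, the coefficient vectors selected in a typical pass are nearly orthogonal and of nearly equal length.

**Theorem 7.** *Suppose Assumption 1 holds and Algorithm 1 uses greedy opening. Let $\ell_1=\log(Cr/\delta)$. For each cluster $i$, whatever the cluster sizes, $\mu_i\le c\ell_1$ with probability at least $1-3\delta$. If $\log n_i\ge cd_i\ell_1$, then with the same probability*
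$$\mu_i\le1+c\sqrt{d_i\ell_1/\log n_i}.$$

In this regime the actual sampler is better than the imaginary one. For $d_i=1$ and large $C$, the imaginary sampler has coherency about $2\log C$, while the bound above tends to one as $n_i\to\infty$.

## V. Decomposition with the Actual Sampler

The adaptive method [1, Algorithm 3] has three steps.

*1) Column sampling.* A matrix $\mathbf D_w$ of $m_w$ random rows is decomposed to estimate its LR component $\mathbf L_w$. Algorithm 1 with $C=C_1$ is applied to the estimate.

*2) CS learning.* Program (1) is applied to the corresponding $m_1=C_1r$ columns of $\mathbf D$. This gives an orthonormal basis $\hat{\mathbf U}$.

*3) Representation learning.* Algorithm 1 with $C=C_2$ is applied to $\hat{\mathbf U}^T$. Each column of $\mathbf D$ is fitted by $\ell_1$ regression on the $m_2=C_2r$ selected rows.

Theorem 5 supplies the coherency needed in step 2. In step 3 the rows of an orthonormal basis are dependent, so Lemma 3 does not apply directly. Inequality (3) reduces this case to the Gaussian one.

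**Lemma 8.** *Let $\mathbf U\in\mathbb R^{N\times r}$ be uniformly distributed among matrices with orthonormal columns, and let $\ell=\log(N/\delta)$. If $N\ge c\,Cr\ell(r+\ell)$, then with probability at least $1-6\delta$, Algorithm 1 applied to $\mathbf U^T$ returns a sketch of coherency at most $c(1+\ell/r)$.*

Small leverages suffice for the regression. The next lemma uses the standard least squares certificate and the sign derandomization of [2].

**Lemma 9.** *Let $\mathbf V\in\mathbb R^{m\times r}$ have rank $r$, and let $\mathbf s$ follow the Bernoulli model with $\rho<1/2$. Suppose all leverages of $\mathbf V^T$ are at most $(1-2\rho)^2/(8\log(3m/\delta))$. Then, with probability at least $1-\delta$, the unique minimizer of $\|\mathbf s+\mathbf V\mathbf h\|_1$ is $\mathbf h=0$.*

**Theorem 10.** *Let $\mathbf L=\mathbf U\mathbf X$, where $\mathbf U\in\mathbb R^{N_1\times r}$ is uniformly distributed with orthonormal columns and $\mathbf X\in\mathbb R^{r\times N_2}$ satisfies Assumption 1 with $C=C_1$. Let $\mathbf S$ follow the Bernoulli model with $\rho\le\min(\rho_s,1/4)$, and let $\mathbf U,\mathbf X,\mathbf S$ be independent. Put $\ell_0=\log\max(N_1,N_2)$. Suppose $m_w\ge r+\ell_0$ and*
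$$C_1\ge c\Big(1+\frac{\ell_0}{\min_id_i}\Big)\ell_0^3,\qquad C_2\ge c\Big(1+\frac{\ell_0}r\Big)\ell_0,$$
$$N_1\ge\max\big(2m_w,\ m_1,\ c\,m_2\ell_0(r+\ell_0)\big).$$
*Then, outside an event of probability $cN_1^{-10}$, the method returns $\mathbf L$ exactly whenever step 1 recovers $\mathbf L_w$.*

By comparison, [1, Theorem 12] uses the imaginary sampler in steps 1 and 3 and requires $\rho=O(1/(r+\log^2N_1))$.

**Remark 2.** As in [1], the correct decomposition of $\mathbf D_w$ is assumed and not proved. We also leave open whether greedy opening gives bounded coherency in the intermediate range $d_i\ll\log n_i\ll d_i\ell_1$. There our bound is $O(\ell_1)$.

## Appendix

When one cluster is fixed, we write $d=d_i$, $N=n_i$, $m=Cd$ and $\mathbf W=\mathbf W_i$. We use Gaussian concentration and the usual singular value bounds for Gaussian matrices without further comment.

**Proof of Lemma 2**

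Let $\mathbf h_t=\mathbf e_t-\frac12\sum_{s<t}\mathbf e_s$ and $\mathbf H=[\mathbf h_1\dots\mathbf h_r]$. Take the following columns:

- $C$ copies of each of $\mathbf h_1,\dots,\mathbf h_{r-1}$, and $C-1$ copies of $\mathbf h_r$;
- one column $\mathbf y=\frac34\mathbf e_r$;
- $M$ copies of each vector in $\{\pm\frac12\}^r$.

All squared norms are at most $(r+3)/4$, and the Gram matrix dominates $M2^r\mathbf I/4$. The coherency is therefore at most $1+4/r$ for large $M$. Now multiply row $t$ by $2^{-t}$, which changes no leverage.

Suppose a pass has selected $\mathbf h_1,\dots,\mathbf h_{t-1}$, which span the first $t-1$ coordinates. For $t<r$, a copy of $\mathbf h_t$ has squared distance $4^{-t}$ from this span. Every other column has squared distance at most $4^{-t}(\frac14+\frac13)$, so $\mathbf h_t$ is selected. At $t=r$, the first $C-1$ passes select $\mathbf h_r$ and the last selects $\mathbf y$.

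Before scaling, the Gram matrix $\mathbf W_0$ of the sketch without $\mathbf y$ satisfies $\mathbf W_0\preceq C\mathbf H\mathbf H^T$. Back substitution gives $(\mathbf H^{-1}\mathbf e_r)_1=\frac12(3/2)^{r-2}$. Hence $a=\mathbf y^T\mathbf W_0^{-1}\mathbf y\ge(9/4)^r/(36C)$. The leverage of $\mathbf y$ is $a/(1+a)\ge1-1/a$. ∎

**Proof of Lemma 3**

Fix the coins and an ordered tuple $\tau=(j_1,j_2,\dots)$ of indices. If the rule selects $\tau$, its seminorms $p_t$ are determined by the vectors $\mathbf x_\tau$. The indicator that it selects $\tau$ therefore has the form
$$\chi_\tau(\mathbf x_\tau)\prod_{j\notin\tau}1\{\mathbf x_j\in K_j\},\qquad\chi_\tau\in\{0,1\}.\tag{6}$$
Here $K_j$ is the intersection, over the greedy steps, of the sets $\{\mathbf x:p_t(\mathbf x)\le p_t(\mathbf x_{j_t})\}$, with strict inequality when $j<j_t$. It is symmetric and convex, and depends on the data only through $\mathbf x_\tau$.

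Put $h_j=f_j/\mathbb Ef_j(\mathbf x_j)$ for $j\in J$, and $h_j=1$ otherwise. By independence and (2),
$$\begin{aligned}
1=\mathbb E\prod_{j=1}^Nh_j(\mathbf x_j)
&=\sum_\tau\mathbb E\Big[\chi_\tau\prod_{j\in\tau}h_j(\mathbf x_j)\prod_{j\notin\tau}\mathbb E\big(h_j(\mathbf x_j)1_{K_j}(\mathbf x_j)\mid\mathbf x_\tau\big)\Big]\\
&\ge\sum_\tau\mathbb E\Big[\chi_\tau\prod_{j\in\tau}h_j(\mathbf x_j)\prod_{j\notin\tau}\mathbb P(\mathbf x_j\in K_j\mid\mathbf x_\tau)\Big].
\end{aligned}$$
By (6), the last sum equals $\mathbb E\prod_{j\in T}h_j(\mathbf x_j)$. ∎

**Proof of Lemma 4**

Fix $j$ in the cluster and condition on $\mathbf g_j$. On the event $j\in T_i$, put $\mathbf M=\mathbf W-\mathbf g_j\mathbf g_j^T$. Lemma 3, with $J$ equal to the rest of the cluster, gives
$$\mathbb E\big[1\{j\in T_i\}e^{-\mathbf z^T\mathbf M\mathbf z/2}\mid\mathbf g_j\big]\le(1+\|\mathbf z\|^2)^{-(m-1)/2}.\tag{7}$$
The right side is the Laplace transform of a Wishart matrix with $m-1$ degrees of freedom.

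Let $\mathbf u=\mathbf g_j/\|\mathbf g_j\|$, and let $\mathbf M'$ be the compression of $\mathbf M$ to $\mathbf u^\perp$. If $d=1$, set $\det\mathbf M'=1$. Since $\zeta_j$ is the Schur complement of $\mathbf M'$ in $\mathbf M$,
$$\int_{\mathbf u^\perp}e^{-\theta(\mathbf u+\mathbf y)^T\mathbf M(\mathbf u+\mathbf y)/2}\,d\mathbf y=(2\pi/\theta)^{(d-1)/2}\,e^{-\theta\zeta_j/2}(\det\mathbf M')^{-1/2}.$$
For the Wishart matrix, the Schur complement is $\chi^2_{m-d}$ and is independent of the compression. The log determinant of the compression has the law of
$$Y=\sum_{k=m-d+1}^{m-1}\log\chi_k^2,$$
with independent terms. Integrating (7) over $\mathbf z=\sqrt\theta(\mathbf u+\mathbf y)$ thus gives
$$\mathbb E\big[1\{j\in T_i\}e^{-\theta\zeta_j/2}(\det\mathbf M')^{-1/2}\big]\le(1+\theta)^{-(m-d)/2}\,\mathbb Ee^{-Y/2}.\tag{8}$$

The second derivative of $s\mapsto\log\mathbb Ee^{sY}$ is $\sum_k\psi'(k/2+s)$, where $\psi'$ is the trigamma function. We have $\psi'(x)\le2/x$ for $x\ge1$. So for $s\ge-1/2$ the sum is at most $4d/(m-d)\le8/C$. Consequently,
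$$\mathbb Ee^{-Y/2}\le e^{-\mathbb EY/2+1/C},\qquad\mathbb P\big(Y>\mathbb EY+4\sqrt{t/C}\big)\le e^{-t}.$$

For a fixed $j$ and a fixed set of $m-1$ other columns, $\log\det\mathbf M'$ has the law of $Y$. There are at most $N^m$ such choices. Taking $t=m\ell$ shows that, with probability at least $1-\delta$, all of them satisfy $\log\det\mathbf M'\le\mathbb EY+4\sqrt{d\ell}$.

Apply Markov's inequality to (8) and take a union bound over $j$. With probability at least $1-\delta$, every $j\in T_i$ satisfies
$$\theta\zeta_j+\log\det\mathbf M'\ge(m-d)\log(1+\theta)+\mathbb EY-2/C-2\ell .$$
Since $2/C\le1\le\ell$, the two bounds prove the lemma. ∎

**Proof of Theorem 5**

Let $\beta=2\sqrt{\alpha/(C-1)}$. If $\beta>1/2$, then $\mu_i\le C<1+16\alpha$ and we are done. Suppose $\beta\le1/2$.

The bound $\mathbb P(\chi^2_d>d+2\sqrt{d\ell}+2\ell)\le e^{-\ell}$ of [16] shows that $\|\mathbf g_j\|^2\le d(1+\alpha)$ for all $j$, with probability at least $1-\delta$. Apply Lemma 4 with $\theta=\beta$, and use
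$$\log(1+\beta)\ge\beta-\beta^2/2,\qquad4\sqrt{d\ell}+3\ell\le2d\alpha=(m-d)\beta^2/2 .$$
This gives $\zeta_j\ge(m-d)(1-\beta)$. By (5),
$$\mu_i\le\frac{m(1+\alpha)}{d(1+\alpha)+(m-d)(1-\beta)}\le\frac{1+\alpha}{1-\beta}\le1+2\alpha+2\beta\le1+2\alpha+4\sqrt\alpha .\qquad∎$$

**Proof of Theorem 6**

We detect a small eigenvalue through a spherical integral, following the method of Guionnet and Husson [17].

Let $\mathbf\Sigma=\mathbf W/m$. Let $\sigma$ be the Marchenko–Pastur law with ratio $1/C$, whose lower edge is $b=(1-C^{-1/2})^2$. For $\lambda<b$ put
$$s(\lambda)=\frac1C\int\frac{d\sigma(x)}{x-\lambda}.$$
This function is strictly increasing. The Marchenko–Pastur equation [18] reads
$$h(s(\lambda))=\lambda,\qquad\text{where}\quad h(s)=\frac1{1+s}-\frac1{Cs}.\tag{9}$$

*The bulk.* Suppose $x\mapsto\phi(x^2)$ is Lipschitz. For a fixed set of $m$ columns, $d^{-1}\operatorname{tr}\phi(\mathbf\Sigma)$ is an $O(1/d)$-Lipschitz function of their entries, by the Hoffman–Wielandt inequality for singular values. Its mean tends to $\int\phi\,d\sigma$, and a deviation of fixed size has probability $e^{-\Omega(d^2)}$. There are only $N^m=e^{o(d^2)}$ sets. Hence, for the selected set,
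$$d^{-1}\operatorname{tr}\phi(\mathbf\Sigma)\to\textstyle\int\phi\,d\sigma\quad\text{in probability}.\tag{10}$$
In particular, $\lambda_{\min}(\mathbf\Sigma)\le b+o(1)$ in probability.

*No eigenvalue below the bulk.* Fix $\lambda<\lambda'<b$. Put $s=s(\lambda')$ and $F(x)=\max(x,b)-\lambda$. Let $I$ be the average of $e^{-s\boldsymbol\omega^T\mathbf W\boldsymbol\omega/2}$ over unit vectors $\boldsymbol\omega$. By (4),
$$\mathbb E\big[(1+s)^{m/2}I\big]\le1.\tag{11}$$

Suppose $\mathbf\Sigma$ has a unit eigenvector $\mathbf u$ with eigenvalue at most $\lambda$. Let $\mathbf\Sigma'$ be its restriction to $\mathbf u^\perp$. For $\mathbf y$ in the unit ball of $\mathbf u^\perp$, the unit vector $\boldsymbol\omega=\mathbf y+\sqrt{1-\|\mathbf y\|^2}\,\mathbf u$ satisfies
$$\boldsymbol\omega^T\mathbf\Sigma\boldsymbol\omega\le\lambda+\mathbf y^TF(\mathbf\Sigma')\mathbf y .$$
Surface measure dominates $d\mathbf y$, so
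$$I\ge\frac{e^{-sm\lambda/2}}{|\mathbb S^{d-1}|}\Big(\frac{2\pi}{sm}\Big)^{(d-1)/2}\det F(\mathbf\Sigma')^{-1/2}\ \mathbb P_{\boldsymbol\xi}(\|\boldsymbol\xi\|\le1),$$
where $\boldsymbol\xi$ is Gaussian with covariance $(smF(\mathbf\Sigma'))^{-1}$.

By (10) with $\phi=1/F$, the trace of this covariance is at most $s(\lambda)/s+o(1)$. Since $s(\lambda)<s$, Markov's inequality bounds the last factor away from zero. Now use (10) with $\phi=\log F$, and $|\mathbb S^{d-1}|=(2\pi e/d)^{d/2}e^{o(d)}$. We obtain
$$\tfrac2d\log\big[(1+s)^{m/2}I\big]\ge\Phi(\lambda,s)-o(1),$$
where
$$\Phi(\lambda,s)=C\log(1+s)-Cs\lambda-\log(Cs)-1-\int\log(x-\lambda)\,d\sigma(x).$$

The partial derivatives are $\partial_s\Phi=C(h(s)-\lambda)$ and $\partial_\lambda\Phi=C(s(\lambda)-s)$. By (9), $\Phi(\lambda,s(\lambda))$ is constant in $\lambda$. Letting $\lambda\to-\infty$ shows that the constant is zero. Also by (9), $h>\lambda$ on $(s(\lambda),s(\lambda')]$, so $\Phi(\lambda,s)>0$.

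Markov's inequality applied to (11) now gives $\mathbb P(\lambda_{\min}(\mathbf\Sigma)\le\lambda)\to0$. ∎

**Proof of Theorem 7**

If $\log N<cd\ell_1$, Theorem 5 gives $\mu_i\le c\ell_1$. Assume therefore that $\log N\ge cd\ell_1$, and condition on the other clusters. We regard the seminorms of the algorithm as functions of $\mathbf g\in\mathbb R^d$.

*The law of the selected vectors.* For $v=(\mathbf v_1,\dots,\mathbf v_m)$, run the algorithm with cluster $i$ reduced to these $m$ vectors. Let $\chi(v)$ indicate that they are selected in this order. Let $K(v)$ be the set of $\mathbf g$ whose seminorm never exceeds that of the selected column during this run.

Ties involving cluster $i$ have probability zero. By (6), its selected vectors have density
$$(N)_m\,\chi(v)\,\gamma(K(v))^{N-m}\tag{12}$$
with respect to $\gamma^{\otimes m}$, where $(N)_m$ is the falling factorial.

This density also integrates to one when $N$ is replaced by $N'=\lceil N/2\rceil$. As $N\ge4m$,
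$$\mathbb E\,\gamma(K)^{-(N-N')}=(N)_m/(N')_m\le4^m .$$
Hence, with probability at least $1-\delta$,
$$1-\gamma(K)\le p:=3\big(m\log4+\log(1/\delta)\big)/N.\tag{13}$$

Let $H_t$ be the span of the vectors $\mathbf v_s$, $s<t$, that belong to the same pass as $\mathbf v_t$. The cluster subspaces are independent, so the seminorm that selects $\mathbf v_t$ has the form $\|\mathbf B\mathbf g\|$ with $\ker\mathbf B=H_t$. Call its superlevel set of Gaussian measure $p$ its *top region*. On the event (13), $\mathbf v_t$ lies in this region.

Write the QR factorization of the $d$ vectors of pass $a$ as $\mathbf Q_a(\mathbf\Delta_a+\mathbf Z_a)$. Here $\mathbf\Delta_a$ is diagonal with entries $\operatorname{dist}(\mathbf v_t,H_t)$, and $\mathbf Z_a$ is strictly upper triangular.

*The diagonal.* Define $R$ by $\mathbb P(|\mathcal N(0,1)|>R)=p$. For a top right singular vector $\mathbf e$ of $\mathbf B$,
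$$\|\mathbf B\|\,|\langle\mathbf g,\mathbf e\rangle|\le\|\mathbf B\mathbf g\|\le\|\mathbf B\|\operatorname{dist}(\mathbf g,H_t).$$
The first inequality shows that the threshold of the top region is at least $\|\mathbf B\|R$. The second then gives $\operatorname{dist}(\mathbf v_t,H_t)\ge R$. Since $p\ge e^{-(R+2)^2/2}$, we have $R\ge\sqrt{2\log N}-c\sqrt{\ell_1}$.

*The triangular part.* Given $\mathbf v_1,\dots,\mathbf v_{t-1}$, the run is determined until $\mathbf v_t$ is selected. This happens at one of at most $r$ steps of pass $\lceil t/d\rceil$. Let $E_t$ be the union of the corresponding top regions. Then $\gamma(E_t)\le rp$, and $E_t$ is invariant under translation by $H_t$. For prefixes that cannot occur, take any $H_t$-invariant set of measure $p$.

Let $\mathbb P^*$ draw each $\mathbf v_t$ in turn from $\gamma$ conditioned on $E_t$. By (12), the actual law restricted to the event (13) is at most $(Nrp)^m\,\mathbb P^*$. By the translation invariance, the entries above the diagonals of the $\mathbf Z_a$ are independent standard normal variables under $\mathbb P^*$.

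The quantity $Z=(\sum_a\|\mathbf Z_a\|^2)^{1/2}$ is a 1-Lipschitz function of these entries, with $\mathbb P^*$-mean at most $3\sqrt m$. Thus, outside a further event of actual probability $\delta$,
$$Z\le3\sqrt m+\sqrt{2m\log(Nrp)+2\log(1/\delta)}\le c\sqrt{m\ell_1}.$$

Combining the two parts by the triangle inequality gives
$$\sqrt{\lambda_{\min}(\mathbf W)}\ge R\sqrt C-Z\ge\sqrt C\big(\sqrt{2\log N}-c\sqrt{d\ell_1}\big).$$
With probability at least $1-\delta$, all $\|\mathbf g_j\|$ are at most $\sqrt d+\sqrt{2\log(N/\delta)}$. The result follows from $\mu_i\le C\max_j\|\mathbf g_j\|^2/\lambda_{\min}(\mathbf W)$. ∎

**Proof of Lemma 8**

Let $m=Cr$ and work with the rows of $\sqrt N\,\mathbf U$. Put $\Lambda=c_1(r+\ell)$, with $c_1$ a large constant, so that $\gamma(\|\mathbf x\|^2>\Lambda)\le1/N$. By hypothesis, $\Lambda(m+\Lambda)\le N$.

Call a tuple $v$ of at most $m$ vectors *regular* if every $\|\mathbf v_t\|^2\le\Lambda$ and the matrix $\mathbf B=N^{-1}\sum_t\mathbf v_t\mathbf v_t^T$ has norm at most $1/\Lambda$.

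Write $\mathbf U=\mathbf G(\mathbf G^T\mathbf G)^{-1/2}$ with $\mathbf G$ Gaussian. With probability at least $1-3\delta$:

- $\mathbf G^T\mathbf G\succeq N\mathbf I/4$;
- every row of $\mathbf G$ has squared norm at most $\Lambda/4$;
- every $m$-row submatrix of $\mathbf G$ has squared norm $O(m\ell)$.

On this event, all tuples of at most $m$ rows are regular.

*Comparison of densities.* Condition on $t\le m$ rows that form a regular tuple, and put $k=N-t$. The remaining rows form $\sqrt N\,\mathbf H(\mathbf I-\mathbf B)^{1/2}$, where $\mathbf H$ consists of $r$ columns of a Haar matrix in $SO(k)$. Each of them has density
$$\frac{\Gamma(k/2)\det(\mathbf I-\mathbf B)^{-1/2}}{\Gamma((k-r)/2)\,(\pi N)^{r/2}}\Big(1-\frac{\mathbf x^T(\mathbf I-\mathbf B)^{-1}\mathbf x}N\Big)_+^{(k-r-2)/2}.$$
On the ball $\|\mathbf x\|^2\le\Lambda$, its logarithm differs from that of the standard Gaussian density by
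$$O\big(\Lambda\|\mathbf B\|+\Lambda(m+\Lambda)/N\big)=O(1).$$
The two densities are therefore within an absolute factor $c_0\ge1$ on this ball. In particular, on regular tuples, $m$ fixed rows have density at most $c_0^m$ with respect to $\gamma^{\otimes m}$.

*Comparison of selections.* As in (12), the law of the selected tuple is the law of $m$ fixed rows multiplied by
$$w_N\,\chi(v)\,\mathbb P(\text{all other rows lie in }K(v)\mid v).$$
Here $w_N=\prod_t(N-t+1)$, with the product over the greedy steps only. The functions $\chi$ and $K$ record the constraints of those steps, and are the same for Gaussian input.

For regular $v$, each other row falls outside $K$ with probability at least $(1-\gamma(K)-1/N)/c_0$. By (3),
$$\mathbb P(\text{all other rows lie in }K\mid v)\le\exp\Big(1-\frac{N(1-\gamma(K))}{4c_0}\Big).\tag{14}$$
Regular tuples with $\gamma(K)<1/2$ therefore have total probability at most $N^me^{1-N/(8c_0)}\le\delta$.

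If $\gamma(K)\ge1/2$, then $\gamma(K)\ge e^{-2(1-\gamma(K))}$. The right side of (14) is then at most $e\,\gamma(K)^{N'-m}$, where $N'=\lfloor N/(8c_0)\rfloor$. Also $w_N\le(32c_0)^mw_{N'}$. Hence every event $E$ concerning the selected tuple satisfies
$$\mathbb P(E)\le c_2^m\,\mathbb P'(E)+4\delta,$$
where $c_2$ is an absolute constant and $\mathbb P'$ refers to an input of $N'$ standard Gaussian vectors.

*Conclusion.* If $m\le\ell$, the coherency is at most $C\le\ell/r$. Otherwise, apply Lemma 4 under $\mathbb P'$, with $\delta c_2^{-m}$ in place of $\delta$. Its error terms are $O(m)$, so a large constant $\theta$ gives $\zeta_j\ge m/c$ for every selected $j$.

This bound and regularity then hold for the actual input with probability at least $1-6\delta$. By (5), the coherency is at most $c\Lambda/r$. ∎

**Proof of Lemma 9**

We may assume that $\mathbf V$ has orthonormal columns. Its rows satisfy $\|\mathbf v_t\|^2\le\eta$, where $\eta$ is the stated bound.

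Draw independent $\epsilon_t\in\{-1,0,1\}$, each nonzero value having probability $\rho$. Generate $\mathbf s$ by keeping entry $t$ exactly when $\epsilon_t$ equals its prescribed sign, counting zero as positive. This realizes the Bernoulli model.

Let $\mathbf M=\sum_{\epsilon_t=0}\mathbf v_t\mathbf v_t^T$. By the matrix Chernoff bound [19], $\mathbf M\succeq\frac12(1-2\rho)\mathbf I$, except with probability $re^{-(1-2\rho)/(8\eta)}\le\delta/3$. Define
$$y_t=\epsilon_t\ \ \text{if }\epsilon_t\ne0,\qquad y_t=-\mathbf v_t^T\mathbf M^{-1}\sum_k\epsilon_k\mathbf v_k\ \ \text{if }\epsilon_t=0.$$
Then $\mathbf V^T\mathbf y=0$ and $\langle\mathbf y,\mathbf s\rangle=\|\mathbf s\|_1$.

Given the support of $\epsilon$, each $y_t$ with $\epsilon_t=0$ is a Rademacher sum of variance at most $4\eta/(1-2\rho)^2$. By Hoeffding's inequality, all of these satisfy $|y_t|<1$, except with probability $2\delta/3$. Since $\mathbf M$ is invertible, every $\mathbf h\ne0$ then satisfies
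$$\|\mathbf s+\mathbf V\mathbf h\|_1\ge\langle\mathbf y,\mathbf s+\mathbf V\mathbf h\rangle+\sum_{\epsilon_t=0}(1-|y_t|)\,|\mathbf v_t^T\mathbf h|>\|\mathbf s\|_1 .\qquad∎$$

**Proof of Theorem 10**

Take $\delta=e^{-11\ell_0}$. Consider the columns that Algorithm 1 selects from the true $\mathbf L_w$, and the rows that it selects from the true $\mathbf U$. Both selections are independent of $\mathbf S$.

Let $\mathbf U_w$ consist of the $m_w$ sampled rows of $\mathbf U$. Given $\mathbf U$, the matrix $\mathbf L_w=\mathbf U_w\mathbf X$ almost surely satisfies Assumption 1. By Theorem 5 and a union bound over the clusters, the selected columns $\mathbf X_s$ of $\mathbf X$ have coherency at most $\mu_0=c(1+\ell_0/\min_id_i)$. So does $\mathbf L_s=\mathbf U\mathbf X_s$.

Outside an event of probability $c\delta$, the coherency of $\mathbf U^T$ is also at most $\mu_0$, and $\|\mathbf U_w\|^2\le cm_w/N_1$.

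It remains to check the entrywise condition of Lemma 1. We have $\mathbf U_s\mathbf V_s^T=\mathbf U\mathbf P$, where $\mathbf P$ is the polar factor of $\mathbf X_s$. Its columns satisfy $\|\mathbf p_j\|^2\le\mu_0r/m_1$.

The column selection depends on $\mathbf U$ only through $\mathbf U_w^T\mathbf U_w$. Given this matrix, $\mathbf X$ and the coins, the law of $\mathbf U$ is invariant under separate rotations of the sampled and the unsampled rows. Each of the two blocks of $\mathbf U\mathbf p_j$ therefore has a uniformly random direction. The first block has dimension $m_w$ and squared norm at most $cm_w\|\mathbf p_j\|^2/N_1$. The second has dimension at least $N_1/2$ and squared norm at most $\|\mathbf p_j\|^2$.

Outside an event of probability $c\delta$, all squared entries of $\mathbf U\mathbf P$ are thus at most $c\ell_0\mu_0r/(N_1m_1)$. Lemma 1 applies with $\mu=c\ell_0\mu_0$, so step 2 recovers the CS.

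Then $\hat{\mathbf U}=\mathbf U\mathbf O$ for an orthogonal $\mathbf O$, and step 3 selects the same rows as it would from $\mathbf U$. By Lemma 8, their leverages are at most $c(1+\ell_0/r)/C_2$. This meets the condition of Lemma 9. A union bound over the $N_2$ columns completes the proof. ∎

## References

[1] M. Rahmani and G. K. Atia, "High dimensional low rank plus sparse matrix decomposition," *IEEE Trans. Signal Process.*, 2017; arXiv:1502.00182.

[2] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, 2011.

[3] P. Businger and G. H. Golub, "Linear least squares solutions by Householder transformations," *Numer. Math.*, 1965.

[4] W. Kahan, "Numerical linear algebra," *Canad. Math. Bull.*, 1966.

[5] M. Gu and S. C. Eisenstat, "Efficient algorithms for computing a strong rank-revealing QR factorization," *SIAM J. Sci. Comput.*, 1996.

[6] A. Cortinovis and L. Ying, "A sublinear-time randomized algorithm for column and row subset selection based on strong rank-revealing QR factorizations," arXiv:2402.13975.

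[7] B. Peherstorfer, Z. Drmač, and S. Gugercin, "Stability of discrete empirical interpolation and gappy proper orthogonal decomposition with randomized and deterministic sampling points," *SIAM J. Sci. Comput.*, 2020.

[8] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," arXiv:1408.5099.

[9] M. Fickus and D. G. Mixon, "Numerically erasure-robust frames," *Linear Algebra Appl.*, 2012.

[10] A. Sankar, *Smoothed Analysis of Gaussian Elimination*, Ph.D. thesis, MIT, 2004.

[11] H. Huang and K. Tikhomirov, "Average-case analysis of the Gaussian elimination with partial pivoting," *Probab. Theory Related Fields*, 2024.

[12] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions," *Far East J. Theor. Stat.*, 2014.

[13] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, 1967; C. G. Khatri, "On certain inequalities for normal distributions and their applications to simultaneous confidence bounds," *Ann. Math. Statist.*, 1967.

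[14] F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey, "Correlation and Brascamp–Lieb inequalities for Markov semigroups," *Int. Math. Res. Not.*, 2011.

[15] J. W. Silverstein, "The smallest eigenvalue of a large dimensional Wishart matrix," *Ann. Probab.*, 1985.

[16] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 2000.

[17] A. Guionnet and J. Husson, "Large deviations for the largest eigenvalue of Rademacher matrices," *Ann. Probab.*, 2020.

[18] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.
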